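\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\title{On Posterior Odds and Thompson Sampling for Dose-Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis of Independent Thompson Sampling for finding the dose whose toxicity is closest to a target. Aziz, Kaufmann and Riviere proved that this design allocates each sub-optimal dose a logarithmic number of times, with a sharp leading constant. We give a short, self-contained proof of their theorem. It rests on one consequence of Bayes' rule: each observation multiplies the posterior odds of two intervals by the likelihood ratio of two points, one in each interval. Applied to the optimal dose and to the sub-optimal dose, this fact replaces every Beta and binomial tail estimate. As the form of the posterior is never used, the theorem extends to all independent priors with full support.
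\end{abstract}

\section{Introduction}

Thompson Sampling began as a rule for assigning patients to one of two treatments \citep{Thompson33}. Its finite-time analysis came some eighty years later. For Bernoulli rewards, \citet{AG12} obtained logarithmic regret, and \citet{KKM12} and \citet{AG13} matched the lower bound of \citet{LR85}.

In a phase I clinical trial the arm of interest is the Maximum Tolerated Dose (MTD), whose toxicity probability is nearest to a prescribed level. \citet{AKR19} adapted Thompson Sampling to this objective, and their main theorem is the corresponding sharp bound on sub-optimal allocations. The main obstacle is that a few unlucky outcomes may cause the MTD to be neglected for a long time. To control this delay, one has to bound the expected \emph{reciprocal} of the posterior probability of an interval. Their proof reduces this to one-sided binomial sums by a case analysis, and then calls on the most technical estimate of \citet{AG13}.

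Our first contribution is a proof of the same theorem that needs none of these estimates. We compare the posterior mass of an unfavorable interval with that of a small interval placed \emph{between} it and the true parameter. The expectation of this ratio shrinks by a fixed factor at every observation, starting with the first, so the difficult term is a geometric series. A small power of a similar ratio gives the logarithmic term with its sharp constant. Our second contribution is a by-product: the prior only enters through the initial value of these ratios, so it need not be uniform or conjugate.

Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:results} states the theorem, the lemma behind it and two extensions. Section~\ref{sec:discussion} compares the argument with earlier ones and identifies the ideas that are borrowed. The whole proof of the theorem is in Appendix~\ref{app:main}; the other appendices concern the extensions only.

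\section{Dose-Finding as a Bandit Problem}\label{sec:model}

\subsection{The Model}

There are $K$ doses with unknown toxicity probabilities $\boldsymbol p=(p_1,\dots,p_K)\in[0,1]^K$, and a target $\theta\in(0,1)$. (The targets $0$ and $1$ are treated in Section~\ref{sec:extensions}.) Let $k^*$ be any minimizer of $|p_k-\theta|$ and let $\delta=|p_{k^*}-\theta|$. Dose $k$ is \emph{sub-optimal} if $|p_k-\theta|>\delta$. The MTD need not be unique, $\delta$ may be zero, and no ordering of the $p_k$ is assumed.

Patient $t$ receives a dose $D_t$ and has a binary toxicity outcome $X_t$. We write $N_\ell(t)$ for the number of patients among the first $t$ who receive dose $\ell$, $S_\ell(t)$ for the sum of their outcomes, and $\cH_t=\sigma(D_1,X_1,\dots,D_t,X_t)$. As is customary, outcomes are generated in advance: the $i$-th patient to receive dose $\ell$ has outcome $Y_{\ell,i}$, where the $Y_{\ell,i}$ are independent and $Y_{\ell,i}$ is Bernoulli with mean $p_\ell$.

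\subsection{The Algorithm}

Independent Thompson Sampling puts a uniform prior on $(0,1)$ on each $p_\ell$. After $t$ patients, the posterior of dose $\ell$ is $\pi_\ell^t=\mathrm{Beta}(S_\ell(t)+1,N_\ell(t)-S_\ell(t)+1)$. Given $\cH_t$, the algorithm draws independent samples $\theta_\ell(t)\sim\pi_\ell^t$ and selects
\[
D_{t+1}\in\operatorname*{argmin}_{\ell}\,|\theta_\ell(t)-\theta|.
\]

\section{Independent Thompson Sampling: an Analysis by Posterior Odds}\label{sec:results}

\subsection{Upper Bound on the Sub-Optimal Allocations}

For a sub-optimal dose $k$, let $d_k^*$ be whichever of $p_{k^*}$ and $2\theta-p_{k^*}$ is nearer to $p_k$. It is the endpoint of $[\theta-\delta,\theta+\delta]$ that faces $p_k$. It equals $\theta$ or lies strictly between $\theta$ and $p_k$, so $d_k^*\in(0,1)$. Write $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with $0\log0=0$. The following is Theorem~1 of \citet{AKR19}, which we prove in Appendix~\ref{app:main}.

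\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C_{\varepsilon,\theta,\boldsymbol p}$ such that, under Independent Thompson Sampling, every sub-optimal dose $k$ and every $n\ge1$ satisfy
\[
\E[N_k(n)]\le\frac{1+\varepsilon}{\kl(p_k,d_k^*)}\log(n)+C_{\varepsilon,\theta,\boldsymbol p}.
\]
\end{theorem}

When $p_{k^*}\neq\theta$, the factor $1/\kl(p_k,d_k^*)$ matches the lower bound of \citet[Theorem~2]{AKR19}. The additive constant that we obtain is displayed in \eqref{eq:final}.

\subsection{Upper Bound on the Posterior Odds}

The proof uses a single lemma. It concerns one dose and does not involve the algorithm.

\begin{lemma}\label{lem:odds}
Let $\nu_0$ be a prior on $(0,1)$ and let $\nu_j$ be the posterior after $j$ independent Bernoulli observations with mean $p\in[0,1]$. Let $A,B\subseteq(0,1)$ be intervals of positive prior mass, and let $\lambda,\rho>0$ satisfy
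\begin{equation}\label{eq:onestep}
p\Big(\frac ab\Big)^{\lambda}+(1-p)\Big(\frac{1-a}{1-b}\Big)^{\lambda}\le\rho
\qquad\text{for all }a\in A,\ b\in B.
\end{equation}
Then, for all $j\ge0$,
\[
\E\left[\Big(\frac{\nu_j(A)}{\nu_j(B)}\Big)^{\lambda}\right]\le\Big(\frac{\nu_0(A)}{\nu_0(B)}\Big)^{\lambda}\rho^{\,j}.
\]
\end{lemma}

The lemma is useful because $B$ can be chosen freely. For the MTD we take $\lambda=1$ and use the identity
\begin{equation}\label{eq:identity}
p\,\frac ab+(1-p)\frac{1-a}{1-b}=1-\frac{(a-b)(b-p)}{b(1-b)},
\end{equation}
whose right-hand side is below $1$ whenever $b$ lies strictly between $p$ and $a$. For a sub-optimal dose we take $B$ close to $p$ and $\lambda$ small. The left-hand side of \eqref{eq:onestep} is then close to $1-\lambda\,\kl(p,a)$, which explains the constant in Theorem~\ref{thm:main}.

\subsection{Other Priors and Other Targets}\label{sec:extensions}

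Say that a prior on $(0,1)$ has \emph{full support} if it gives positive mass to every nonempty open subinterval. The algorithm can be run with any such priors, $\pi_\ell^t$ being the corresponding posterior and ties being broken arbitrarily. Appendix~\ref{app:priors} checks that the same proof gives the following.

\begin{theorem}\label{thm:priors}
Let $\theta\in[0,1]$, and exclude the case $\theta=p_{k^*}\in\{0,1\}$. Then the bound of Theorem~\ref{thm:main} holds for any independent priors with full support, with an additive constant that also depends on the priors.
\end{theorem}

For $\theta=1$ the algorithm selects the largest sample and $d_k^*=\max_\ell p_\ell$. Theorem~\ref{thm:priors} therefore includes the asymptotic optimality of Thompson Sampling for classical Bernoulli bandits with means below $1$.

In the excluded case $\kl(p_k,d_k^*)$ is infinite, and the bound would say that $\E[N_k(n)]$ stays bounded. This case does not arise in dose-finding, but Appendix~\ref{app:degenerate} settles it, so that Theorem~\ref{thm:main} holds for every $\theta\in[0,1]$.

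\begin{proposition}\label{prop:degenerate}
If $\theta=p_{k^*}\in\{0,1\}$ and the priors are uniform, then $\sup_n\E[N_k(n)]<\infty$ for every sub-optimal dose $k$.
\end{proposition}

\section{Revisiting Earlier Analyses}\label{sec:discussion}

\paragraph{What is removed.}
\citet{AKR19} split $\E[N_k(n)]$ into three terms. Two of them are bounded by lemmas of \citet{AG13}, which rely on Chernoff bounds and on the identity between Beta and binomial distribution functions. For the third, they reduce the probability of an interval to one-sided tails, in a four-case lemma based on Sanov's inequalities and binomial medians. They then import the bound of \citet{AG13} on the expected reciprocal of a tail (Lemma~4 in the arXiv version). The proof of that bound separates small and large sample sizes, cuts a binomial sum into four ranges, and uses sharp estimates of partial binomial sums. Here Lemma~\ref{lem:odds} and Markov's inequality replace all of these steps. Empirical means do not appear, and all positions of $p_k$ and $p_{k^*}$ relative to $\theta$ are handled at once.

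The other analyses that we know of also rest on posterior tail estimates. \citet{KKM12} combine them with a deviation bound for the number of draws of the best arm, and \citet{RH20} work with Dirichlet posteriors. \citet{WC18} bound the expected reciprocal of the probability of an interval through binomial sums. \citet{BSH23} simplify the analysis by modifying the algorithm, and take upper and lower tail bounds as inputs. \citet{JPBM23} allow general priors, for a tempered posterior, by means of a finite-sample Bernstein--von Mises theorem.

\paragraph{What is borrowed.}
The comparison between the probabilities of selecting $k$ and $k^*$ is the idea of \citet[Lemma~1]{AG13}, carried over to dose-finding by \citet{AKR19}. The two-term decomposition with a cut-off at $1/n$ follows \citet[Theorem~36.2]{LS20}. Both steps are short and are proved again below. Fractional moments of likelihood ratios go back to \citet{Chernoff52}, and the sign in \eqref{eq:identity} reflects the familiar monotone likelihood ratio property.

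The closest antecedent of Lemma~\ref{lem:odds} is in the work of \citet[equation~(2) and proof of Theorem~4]{Walker04} on posterior consistency. He updates the integrated likelihood of a set through the predictive distribution restricted to that set, and shows that its square root, relative to the true likelihood, contracts in expectation. The normalizing constant of the posterior is bounded separately, almost surely. For Thompson Sampling with countably many models, \citet{LL16} observe that the reciprocal of the posterior mass of the true model is a martingale. We apply Walker's update to the numerator and the denominator together, and place the denominator between the truth and the numerator to get a strict contraction. To our knowledge, this step is new in the analysis of Thompson Sampling.

\section{Conclusion}

The sharp allocation bound for Independent Thompson Sampling follows from a one-step computation on posterior odds, which is valid for every prior with full support. The argument does use the independence of the priors across doses. It would be interesting to know whether similar ratios can handle the logistic dose-toxicity models used in practice, where each observation changes the posterior of every dose.

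\appendix

\section{Analysis by Posterior Odds: Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $k$ be a sub-optimal dose. For a number $h\in(0,1/3)$ to be chosen below, define the window
\[
W=\{x\in(0,1):|x-\theta|\le\delta+3h\}
\]
and write
\[
\E[N_k(n)]=\underbrace{\sum_{t=0}^{n-1}\P\big(D_{t+1}=k,\ \theta_k(t)\notin W\big)}_{\mathrm{(I)}}
+\underbrace{\sum_{t=0}^{n-1}\P\big(D_{t+1}=k,\ \theta_k(t)\in W\big)}_{\mathrm{(II)}}.
\]
Let $\nu_{\ell,j}$ be the posterior of dose $\ell$ given $Y_{\ell,1},\dots,Y_{\ell,j}$, so that $\pi_\ell^t=\nu_{\ell,N_\ell(t)}$. Each selection of $\ell$ increases $N_\ell$ by one. Hence, for any nonnegative function $f$,
\begin{equation}\label{eq:count}
\sum_{t\ge0}f(\pi_\ell^t)\,\ind(D_{t+1}=\ell)\le\sum_{j\ge0}f(\nu_{\ell,j}).
\end{equation}

\paragraph{Term (I).}
Let $e_t=\prod_{\ell\ne k^*}\pi_\ell^t(W^c)$. If the selected sample is outside $W$, then all samples are outside $W$. If $\theta_{k^*}(t)$ is the only sample in $W$, then $k^*$ is selected. By the conditional independence of the samples,
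\[
\P\big(D_{t+1}=k,\ \theta_k(t)\notin W\mid\cH_t\big)\le e_t\,\pi_{k^*}^t(W^c),
\qquad
\P\big(D_{t+1}=k^*\mid\cH_t\big)\ge e_t\,\pi_{k^*}^t(W).
\]
Eliminating $e_t$ and using \eqref{eq:count} gives
\begin{equation}\label{eq:compare}
\mathrm{(I)}\le\E\left[\sum_{t\ge0}\frac{\pi_{k^*}^t(W^c)}{\pi_{k^*}^t(W)}\,\ind(D_{t+1}=k^*)\right]
\le\sum_{j\ge0}\E\left[\frac{\nu_{k^*,j}(W^c)}{\nu_{k^*,j}(W)}\right].
\end{equation}
For a sign $s\in\{-1,+1\}$, set
\[
A_s=\{x\in(0,1):s(x-\theta)>\delta+3h\},\qquad
B_s=\{x:\delta+h\le s(x-\theta)\le\delta+2h\},
\]
and keep only the signs for which $A_s$ is nonempty. The intervals $A_s$ partition $(0,1)\setminus W$. Each $B_s$ lies between $\theta$ and $A_s$, so it is a subinterval of $W$, and it has length $h$.

For $a\in A_s$ and $b\in B_s$ we have $s(a-b)\ge h$, $s(b-p_{k^*})\ge h$ and $b(1-b)\le1/4$. By \eqref{eq:identity}, Lemma~\ref{lem:odds} applies to dose $k^*$ and the pair $(A_s,B_s)$ with $\lambda=1$ and $\rho=1-4h^2$. Writing $|A_s|$ for the length of $A_s$, we deduce from \eqref{eq:compare} that
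\begin{equation}\label{eq:termI}
\mathrm{(I)}\le\sum_s\sum_{j\ge0}\E\left[\frac{\nu_{k^*,j}(A_s)}{\nu_{k^*,j}(B_s)}\right]
\le\sum_s\frac{|A_s|}{h}\sum_{j\ge0}(1-4h^2)^j\le\frac1{4h^3}.
\end{equation}

\paragraph{Term (II).}
Write $p=p_k$, $d=d_k^*$ and $\kappa=\kl(p,d)/(1+\varepsilon)$, which is positive and finite. For $\lambda\in(0,1)$, the function
\[
H_\lambda(a)=p^{1-\lambda}a^\lambda+(1-p)^{1-\lambda}(1-a)^\lambda
\]
is continuous and concave on $[0,1]$, and $H_\lambda(p)=1$. Since $H_\lambda(d)=1-\lambda\,\kl(p,d)+o(\lambda)$ as $\lambda\to0$, we can fix $\lambda$ with $H_\lambda(d)<e^{-\lambda\kappa}$.

For $h<|p-d|/3$, the endpoint $y$ of $W$ that faces $p$ lies between $d$ and $p$, at distance $3h$ from $d$. By continuity, we can fix such an $h$ with $H_\lambda(y)\le(1-h)^\lambda e^{-\lambda\kappa}$. For every $a\in W$ the point $y$ lies between $p$ and $a$, and $H_\lambda(y)<H_\lambda(p)$. Concavity therefore gives $H_\lambda(a)\le H_\lambda(y)$.

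Let $B=\{(1-h)p+hu:0<u<1\}$, a subinterval of $(0,1)$ of length $h$. Every $b\in B$ satisfies $b\ge(1-h)p$ and $1-b\ge(1-h)(1-p)$. Thus, for $a\in W$ and $b\in B$,
\[
p\Big(\frac ab\Big)^{\lambda}+(1-p)\Big(\frac{1-a}{1-b}\Big)^{\lambda}\le\frac{H_\lambda(a)}{(1-h)^\lambda}\le e^{-\lambda\kappa}.
\]
Markov's inequality, the bound $\nu_{k,j}(B)\le1$ and Lemma~\ref{lem:odds} now yield
\begin{equation}\label{eq:markov}
\P\Big(\nu_{k,j}(W)>\frac1n\Big)\le n^\lambda\,\E\left[\Big(\frac{\nu_{k,j}(W)}{\nu_{k,j}(B)}\Big)^{\lambda}\right]\le\Big(\frac nh\Big)^{\lambda}e^{-\lambda\kappa j}.
\end{equation}
The rounds with $\pi_k^t(W)\le1/n$ contribute at most $1$ in total to (II), because $\P(\theta_k(t)\in W\mid\cH_t)=\pi_k^t(W)$. Applying \eqref{eq:count} to the other rounds, we get
\begin{align*}
\mathrm{(II)}\le1+\sum_{j\ge0}\P\Big(\nu_{k,j}(W)>\frac1n\Big)
&\le2+\int_0^\infty\min\Big\{1,\Big(\frac nh\Big)^{\lambda}e^{-\lambda\kappa x}\Big\}\,dx\\
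&=2+\frac{\log(n/h)}{\kappa}+\frac1{\lambda\kappa}.
\end{align*}

\paragraph{Conclusion.}
Adding the two bounds,
\begin{equation}\label{eq:final}
\E[N_k(n)]\le\frac{1+\varepsilon}{\kl(p_k,d_k^*)}\left(\log n+\log\frac1h+\frac1\lambda\right)+\frac1{4h^3}+2.
\end{equation}
The numbers $\lambda$ and $h$ depend only on $\varepsilon$, $p_k$ and $d_k^*$. Taking the largest additive constant over the sub-optimal doses proves the theorem. \qed

\paragraph{Proof of Lemma~\ref{lem:odds}.}
Let $Y_1,Y_2,\dots$ be the observations and let $R_j=\nu_j(A)/\nu_j(B)$. Both masses are positive, since the likelihood is positive on $(0,1)$. Let $a_j$ and $b_j$ be the means of $\nu_j$ conditioned on $A$ and on $B$. As these sets are intervals, $a_j\in A$ and $b_j\in B$. Bayes' rule multiplies $\nu_j(dx)$ by $x$ if $Y_{j+1}=1$ and by $1-x$ otherwise, up to a normalization that cancels in the ratio. Hence
\[
R_{j+1}=R_j\,\frac{a_j}{b_j}\quad\text{if }Y_{j+1}=1,\qquad\qquad
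R_{j+1}=R_j\,\frac{1-a_j}{1-b_j}\quad\text{if }Y_{j+1}=0.
\]
By \eqref{eq:onestep}, $\E[R_{j+1}^\lambda\mid Y_1,\dots,Y_j]\le\rho R_j^\lambda$, and the lemma follows by induction. \qed

\section{Priors with Full Support: Proof of Theorem~\ref{thm:priors}}\label{app:priors}

Appendix~\ref{app:main} uses the assumption $0<\theta<1$ only to ensure that $d_k^*\in(0,1)$. This also holds for $\theta\in\{0,1\}$ when $\delta>0$, since $d_k^*$ is then strictly between $\theta$ and $p_k$.

The uniform prior is used only to evaluate the initial odds in \eqref{eq:termI} and \eqref{eq:markov}. Under priors with full support, all the intervals involved have positive mass. Let $w>0$ be the smallest of $\nu_{k,0}(B)$ and the $\nu_{k^*,0}(B_s)$. With $w$ in place of the prior mass $h$, and $\nu_{k^*,0}(A_s)$ in place of $|A_s|$, the same steps give
\[
\E[N_k(n)]\le\frac{1+\varepsilon}{\kl(p_k,d_k^*)}\left(\log n+\log\frac1w+\frac1\lambda\right)+\frac1{4h^2w}+2,
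\]
which is the claim. \qed

\section{Infinite Divergence: Proof of Proposition~\ref{prop:degenerate}}\label{app:degenerate}

By symmetry, assume $\theta=p_{k^*}=0$, so that the smallest sample is selected. Let $c=p_k/3$, and use the decomposition of Appendix~\ref{app:main} with $h=c/3$, that is, $W=(0,c]$. The bound \eqref{eq:termI} on (I) still holds, so it remains to bound (II).

Call round $t$ \emph{regular} if $S_k(t)\ge1+2cN_k(t)$. By \eqref{eq:count}, the other rounds contribute at most $\sum_{j\ge0}\P(Y_{k,1}+\dots+Y_{k,j}<1+2cj)$. This sum is finite, since by Hoeffding's inequality its terms are at most $e^{-c^2j/2}$ for $j\ge2/c$.

In a regular round, let $g$ be the density of $\pi_k^t$. The function $g(x)/x$ is proportional to $x^{S_k(t)-1}(1-x)^{N_k(t)-S_k(t)}$, which is nondecreasing on $(0,2c]$. For $x\le c$ this gives $1\ge\int_c^{2c}g\ge c^2g(x)/x$. Hence $g(x)\le x/c^2$ on $W$, and $\pi_k^t(W)\le1/2$.

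Let $m=N_{k^*}(t)$, so that $\pi_{k^*}^t$ has density $(m+1)(1-x)^m$ and mean $1/(m+2)$. Let $\P'$ denote probability given $\cH_t$ and the samples of the doses other than $k$ and $k^*$, and let $z$ be the minimum of $c$ and these samples. In a regular round,
\begin{align*}
\P'\big(D_{t+1}=k,\ \theta_k(t)\in W\big)&\le\frac1{c^2}\int_0^zx(1-x)^m\,dx\le\frac1{c^2(m+2)}\int_0^z(1-x)^m\,dx,\\
\P'\big(D_{t+1}=k^*\big)&\ge\P'\big(\theta_k(t)>c,\ \theta_{k^*}(t)<z\big)\ge\frac{m+1}2\int_0^z(1-x)^m\,dx.
\end{align*}
The first line uses that conditioning $\pi_{k^*}^t$ on $(0,z]$ can only lower its mean. The first probability is therefore at most $2/(c^2(m+1)(m+2))$ times the second. Dose $k^*$ is selected at most once for each value of $m$, so the regular rounds contribute at most
\[
\sum_{m\ge0}\frac{2}{c^2(m+1)(m+2)}=\frac2{c^2}
\]
to (II). None of these bounds depends on $n$. \qed

\end{document}
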